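# Tight Bounds on the Efficiency of Existential Cluster Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider how much feedback is needed to steer correlation clustering to a ground truth with $n$ vertices and $k$ clusters. Angell et al. (2022) showed that the number of must-link and cannot-link constraints needed can exceed the number of features in existential cluster constraints by $\Omega(k^2)$. We determine the worst-case trade-off exactly: for $1\le s<k$, feedback with $s$ features can replace $n-k+sk-\binom{s+1}{2}$ pairwise constraints, and never more. In particular, one feature can be worth $n-1$ pairwise constraints. The order $n+sk$ persists when all weights are $\pm1$ and all clusters have the same size. Finally, we study vocabularies of $D\ge16n$ features that are fixed before the ground truth is chosen. For clusters of equal size, the value of $s\ge5$ features is then $\Theta(\min\{n+k\min\{s,k\},\ sk\log(2+D/s)\})$.

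## 1. Introduction

Clustering systems make mistakes, and the people who read their output are often able to correct them. The cost of a correction depends on the language in which it is given. The usual language consists of must-link and cannot-link constraints on pairs of points (Wagstaff & Cardie, 2000). Angell et al. (2022) proposed *existential cluster constraints*, or $\exists$-constraints, which assert that some cluster has certain features and lacks certain others.

Their theoretical case for this language is their Proposition 3.1: on some instances, the number of pairwise constraints needed exceeds the number of features needed by $\Omega(k^2)$. Their instance has $k$ clusters of size $\ell$ and is repaired with $(k-1)(\ell+1)$ features, roughly one per vertex. Since $n-k+\binom k2$ pairwise constraints always suffice, the saving they exhibit is a factor of $O(1+k/\ell)$. This is only a constant once $\ell\ge k$. The instance also uses weights as large as $k^2\ell^2$, and its features are defined from the ground truth.

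In this paper, we find the largest possible saving for every feedback budget. We then ask whether the saving depends on large weights or on tailored features. Large weights turn out to be unnecessary. Tailored features do matter, and we determine by how much, up to a constant factor.

### 1.1. Contributions

- **Exact Trade-off.** For all $n$, $k$ and $s$, we determine how many pairwise constraints $s$ features can replace. This gives the largest additive gap and the largest ratio. (Section 3.1)
- **Unit Weights.** With $\pm1$ weights and equal cluster sizes, $m\ge3$ constraints with $2m+O(1/\varepsilon)$ features achieve a $1-\varepsilon$ fraction of the limit for $m$ constraints of any length. (Section 3.2)
- **Partial Recovery.** A separation of the same order holds when pairwise feedback only has to recover a constant fraction of the clusters. (Section 3.3)
- **Features Fixed in Advance.** We give matching upper and lower bounds for features that do not depend on the ground truth. With such features, an $\Omega(k^2)$ gap is typical under random noise when the clusters have constant size. (Section 4)

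## 2. Problem Setup

We use the model of Angell et al. (2022) and introduce notation for the two costs being compared.

### 2.1. Correlation Clustering

Let $V$ be a set of $n$ vertices with a real weight $w_{uv}$ on every unordered pair. A *clustering* $\mathcal C$ is a partition of $V$ into nonempty clusters. It *joins* a pair if both vertices lie in one cluster. Its value $\operatorname{val}(\mathcal C)$ is the total weight of the joined pairs, and correlation clustering (Bansal et al., 2004) maximizes this value.

### 2.2. Features and Constraints

Each feature $\phi$ has a *support* $V_\phi\subseteq V$, the set of vertices that carry it. An $\exists$-constraint $\xi$ consists of a set $\xi^+$ of positive features and a set $\xi^-$ of negative features. A clustering satisfies $\xi$ if one of its clusters meets $V_\phi$ for every $\phi\in\xi^+$ and avoids $V_\phi$ for every $\phi\in\xi^-$. The *size* of $\xi$ is $|\xi^+|+|\xi^-|$.

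A *pairwise constraint* requires a pair to be joined (must-link) or not joined (cannot-link).

### 2.3. Ground Truth and Cost of Feedback

An *instance* consists of weights, features, and a ground truth $\mathcal C^*=\{C_1,\dots,C_k\}$ with $k\ge2$. We call the $C_i$ *true clusters*. A set of constraints *teaches* the instance if $\mathcal C^*$ is the unique clustering of maximum value among those satisfying the set. We write

- $P$ for the least number of pairwise constraints that teach the instance;
- $X$ for the least total size of a set of $\exists$-constraints that teaches it, with $X=\infty$ if there is none.

Our lower bounds on $P$ hold even if $\mathcal C^*$ only has to be one of the optima. They therefore apply to any interactive session that ends at $\mathcal C^*$, however the user adapts and however ties are broken. Conversely, a user who holds a teaching set can answer every wrong optimum with a member of the set that it violates.

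## 3. Efficiency of Feedback

For integers $s\ge1$, define

$$
B(n,k,s)=n-k+\sum_{j=1}^{\min\{s,k-1\}}(k-j)=\Theta\big(n+k\min\{s,k\}\big).
$$

### 3.1. The Exact Trade-off

**Theorem 3.1.** *Let $n\ge k\ge2$.*

*(a) If $m\ge1$ existential constraints of any size teach an instance, then $P\le B(n,k,m)$.*

*(b) For every $s\ge1$, the maximum of $P$ over instances with $X\le s$ is exactly $B(n,k,s)$.*

*(c) For every ground truth and every $2\le m\le k-1$, there are weights and features such that $P=B(n,k,m)$, while $m$ constraints, each with one positive and one negative feature, teach the instance.*

The proof is in Appendix A.1. The extremal instances in (b) use purely negative constraints. If every constraint must contain a positive feature, the same proof gives the exact maximum $B(n,k,\lfloor s/2\rfloor)$ for $s\ge2$.

**Corollary 3.2.** *Over instances with $n$ vertices, $k$ true clusters and $1\le X<\infty$,*

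$$
\max\,(P-X)=n-k+\binom{k-1}{2},\qquad \max\,\frac PX=n-1 .
$$

Indeed, $B(n,k,s)-s$ is maximized at $s=k-1$, and $B(n,k,s)\le s(n-1)$ with equality at $s=1$.

For a direct comparison with Angell et al. (2022), take $k\ge3$ clusters of size $\ell$. Part (c) replaces their $(k-1)(\ell+1)$ features by $2(k-1)$, whatever the value of $\ell$, and makes $P$ as large as it can be on any instance.

### 3.2. Unit Weights

The construction for Theorem 3.1 uses large weights. The classical setting of correlation clustering allows only the weights $+1$ and $-1$, so no pair can be given priority and none can be ignored. This restriction costs very little.

**Theorem 3.3.** *Let $\ell\ge2$, $n=k\ell$, $3\le m\le k-1$, and let $a\ge1$ be an integer. There is an instance with weights in $\{-1,+1\}$ and $k$ true clusters of size $\ell$ that is taught by $m$ existential constraints of total size at most $2m+6a$, and that has*

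$$
P\ge(1-2/a)\,B(n,k,m).
$$

*If $a\ge\ell/2$, then $P=B(n,k,m)$.*

The proof is in Appendices A.2 and A.3. We give each vertex a sign $x_v$ and start from the weights $-x_ux_v$. Under these weights, all clusterings with balanced signs have the same value. Flipping selected weights then acts like adding a sparse graph to a background of zeros.

### 3.3. Partial Recovery

The cost of pairwise feedback is not confined to removing the last few errors.

**Proposition 3.4.** *For $\ell\ge1$ and $1\le m\le k-1$, there is an instance with $k$ true clusters of size $\ell$ and $X\le2m$ that has the following property. If $\mathcal C^*$ satisfies a set $F$ of pairwise constraints, and some optimum subject to $F$ contains $t$ true clusters, then $|F|\ge(t-m)(\ell+m-1)$.*

The proof is in Appendix A.4. For $m\le\varepsilon k$, recovering even $2\varepsilon k$ clusters thus takes $\varepsilon(n+mk)/2$ pairwise constraints.

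## 4. Features Fixed in Advance

The constructions above borrow a device from Angell et al. (2022): a feature carried by exactly the vertices outside a true cluster. Such a feature contains part of the answer. In this section, the features are chosen first, then the ground truth, and then the weights. A ground truth is *balanced* if it has $k$ clusters of size $\ell$.

### 4.1. The Value of a Vocabulary

**Theorem 4.1.** *Let $k,\ell\ge2$, $n=k\ell$ and $D\ge16n$, and put*

$$
\Lambda(s)=\min\big\{B(n,k,s),\ sk\log_2(2+D/s)\big\}.
$$

*(a) Fix any family of at most $D$ features. For all but a $1/D$ fraction of the balanced ground truths, the following holds for all real weights and all $s\ge1$: if $X\le s$, then $P\le13\,\Lambda(s)$.*

*(b) There is an explicit family of at most $D$ features such that, for every balanced ground truth and every $s\ge5$, some weights in $\{-1,+1\}$ give $X\le s$ and $P\ge\Lambda(s)/730$.*

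The proof is in Appendix A.5. We have not optimized the constants.

For example, five tailored features can be worth $\Theta(n)$ pairwise constraints. Five features from a fixed vocabulary of polynomial size can be worth $\Theta(\min\{n,k\log n\})$. Once $s\ge\ell$, tailoring gains only a constant factor.

### 4.2. Random Noise

Number the vertices $1,\dots,n$. An *identifier* is a feature with support $\{v\}$, and a *prefix* is a feature with support $\{1,\dots,v\}$. These features suffice for a quadratic gap on random instances.

**Proposition 4.2.** *If all identifiers and prefixes are available, then $X\le n+k-1$ for every ground truth and all weights.*

*Moreover, fix $\ell\ge1$ and $\eta\in(0,1/2)$. Take a balanced ground truth, put weight $+1$ inside true clusters and $-1$ between them, and flip each weight independently with probability $\eta$. As $k\to\infty$, with probability tending to one, $X=O(k)$ and $P\ge(1-o(1))\,\eta^{\ell^2}\binom k2$.*

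The proof is in Appendix A.6.

## 5. Related Work

Earlier work bears on (1) existential constraints, (2) the cost of pairwise feedback, and (3) teaching.

Angell et al. (2022) introduced $\exists$-constraints, proved the additive separation that we improve, and showed that satisfying such constraints is NP-hard. Angell & McCallum (2023) treat these constraints as an application of a scalable semidefinite programming solver. They note that $\exists$-constraints subsume pairwise constraints when every vertex has a unique feature. We know of no earlier improvement of the separation and no earlier matching upper bound.

For pairwise feedback, one line of work approximates the best clustering under given constraints (van Zuylen & Williamson, 2009; Azizeddin et al., 2026; Cao & Xu, 2026). Another counts the pairwise queries that a learner must ask (Saha & Subramanian, 2019; Black et al., 2025). In our setting, the user chooses the constraints. Certifying a clustering by spanning trees and one cannot-link per pair of clusters is standard in entity resolution (Wang et al., 2013; Vesdapunt et al., 2014). Theorem 3.1(a) uses a truncated form of this certificate.

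Finally, $P$ and $X$ are teaching costs (Goldman & Kearns, 1995) for a learner with a preference order (Gao et al., 2017). Our proofs use three tools from elsewhere. The weights $-x_ux_v$ are the familiar quadratic balance penalty from graph bisection. Listing all unions within small groups of blocks is the idea of Arlazarov et al. (1970). Theorem 4.1(a) uses the permanent inequality of Carlen et al. (2006).

## 6. Conclusion

We determined exactly how many pairwise constraints a given amount of existential feedback can replace. The advantage survives with unit weights, and we found its order when the features are fixed in advance.

Like the result we improve, our bounds concern an exact optimizer and a user who chooses feedback optimally. Approximate inference and less careful users remain to be analyzed. It also remains open whether the loss of order $1/a$ in Theorem 3.3 is necessary, and what replaces Theorem 4.1 for vocabularies much smaller than $n$.

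# A. Proofs of Theoretical Statements

We use two observations throughout.

First, suppose that $\Xi$ teaches an instance, that $\mathcal C^*$ satisfies $F$, and that every clustering satisfying $F$ satisfies $\Xi$. Then $F$ also teaches the instance.

Second, let $F$ be a set of pairwise constraints satisfied by $\mathcal C^*$. A *piece* is a connected component of its must-link graph on $V$. Every piece lies in a true cluster. If there are $p$ pieces, then $F$ has at least $n-p$ must-links. Any regrouping of whole pieces satisfies $F$, provided that it joins no cannot-link pair.

## A.1. Proof of Theorem 3.1

**Part (a).** For each $\exists$-constraint, mark one true cluster that satisfies it. Place must-links on a spanning tree of every true cluster. Place one cannot-link between every two true clusters of which at least one is marked. At most $m$ clusters are marked, so this uses at most $B(n,k,m)$ constraints.

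Every clustering that satisfies these constraints has each marked cluster as one of its clusters. It therefore satisfies all the $\exists$-constraints, and the first observation applies.

**Part (c).** Let $1\le m\le k-1$, and assume that $m\ge2$ or $|C_1|=1$. The second case will be needed for (b).

Choose a *center* $c_i\in C_i$ for every $i\le k$. For $j\le m$, create a feature $\alpha_j$ with support $\{c_j\}$ and a feature $\beta_j$ with support $V\setminus C_j$. Let $\xi_j$ have positive feature $\alpha_j$ and negative feature $\beta_j$.

Call $\{c_j,v\}$ *heavy* if $j\le m$ and $v\notin C_j$. Heavy pairs have weight $n^2$. All other pairs have weight $+1$ inside true clusters and $-1$ between them.

A clustering that satisfies $\xi_1,\dots,\xi_m$ joins no heavy pair. Among such clusterings, only $\mathcal C^*$ joins every pair of weight $+1$ and no pair of weight $-1$. So these constraints teach the instance.

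Now let $F$ be a pairwise teaching set with $p$ pieces, and let $K_i$ be the piece containing $c_i$. We claim that for every $j\le m$ and every piece $K$ outside $C_j$, there is a cannot-link between $K$ and $K_j$. Otherwise, remove $K$ and $K_j$ from their true clusters and make $K\cup K_j$ a new cluster. The result satisfies $F$ and joins a heavy pair. Its value exceeds that of $\mathcal C^*$ by at least $n^2-\binom n2>0$, a contradiction.

The claim gives $\sum_{j\le m}(k-j)$ cannot-links among $K_1,\dots,K_k$. By our assumption, each of the other $p-k$ pieces lies outside some $C_j$ with $j\le m$. Each therefore contributes a further cannot-link, to $K_j$. Hence

$$
|F|\ge(n-p)+\sum_{j\le m}(k-j)+(p-k)=B(n,k,m).
$$

Part (a) gives equality.

**Part (b).** A set of total size at most $s$ has at most $s$ nonempty constraints, so (a) gives the upper bound.

For the lower bound, apply the construction above with $m=\min\{s,k-1\}$ and with $C_1,\dots,C_m$ singletons. The only nonempty set that avoids the support of $\beta_j$ is now $\{c_j\}$. So $\alpha_j$ can be deleted from $\xi_j$ without changing its meaning, and $X\le m$.

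Finally, suppose that every constraint must have a positive feature. A constraint of size one that holds in $\mathcal C^*$ then holds in every clustering, so at most $\lfloor s/2\rfloor$ constraints have any effect. Part (a), and the same construction with $m=\min\{\lfloor s/2\rfloor,k-1\}$ and the $\alpha_j$ retained, show that the maximum is $B(n,k,\lfloor s/2\rfloor)$. ∎

## A.2. A Construction with Unit Weights

Fix a balanced ground truth with $\ell\ge2$. Split each $C_i$ into *halves* $C_i^+$ and $C_i^-$ of sizes $\lceil\ell/2\rceil$ and $\lfloor\ell/2\rfloor$. Choose *roots* $r_i^+\in C_i^+$ and $r_i^-\in C_i^-$. Let $x_v=\pm1$ be the sign of the half containing $v$, and write $x(S)=\sum_{v\in S}x_v$. All true clusters have the same sum $\delta\in\{0,1\}$.

A *rule* is a triple $(j,A,N)$ with $A\subseteq C_j$ and $N\subseteq V\setminus C_j$, of one of two types:

1. $A$ contains both roots of $C_j$;
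2. $A=\{r_j^+\}$ and $N=V\setminus C_j$.

The rule demands a cluster that contains $A$ and avoids $N$. We call $C_j$ its *owner*. If identifiers are available and $N$ is a union of $h$ supports, then the rule is an $\exists$-constraint of size $|A|+h$.

Given a set of rules, define three disjoint kinds of pairs.

- A *spoke* consists of a root and another vertex of its half.
- A *decoy* is a pair $\{u,v\}$ with $x_u=x_v$, where $u\in A$ and $v\in N$ for some rule. Two true clusters are *rivals* if there is a decoy between them.
- A *barrier* is a pair $\{r_i^+,r_j^-\}$, where $i\ne j$ and $C_i,C_j$ are not rivals.

For both types of rule, every true cluster that meets $N$ is a rival of the owner.

Set $w_{uv}=x_ux_v$ on spokes, decoys and barriers, and $w_{uv}=-x_ux_v$ on all other pairs.

**Lemma A.1.** *With these weights, the rules teach the instance. Moreover, every pairwise teaching set $F$ has the following properties.*

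*(i) There is a cannot-link between every two rivals.*

*(ii) Let $(j,A,N)$ be a rule in which $A$ has at least $a$ vertices of each sign. Every piece $K\subseteq N$ with no root and with $|K|<a$ has a cannot-link to $C_j$.*

*(iii) If $(j,C_j,V\setminus C_j)$ is a rule, then every piece outside $C_j$ has a cannot-link to $C_j$.*

*Proof.* Let $q(z)=z(z-1)/2$. On the integers, $q$ is nonnegative and vanishes only at $0$ and $1$. The sum of $-x_ux_v$ over the pairs in a set $S$ is

$$
\frac{|S|-x(S)^2}{2}=\frac{|S|-x(S)}2-q(x(S)).
$$

Therefore, counting only the pairs that $\mathcal C$ joins,

$$
\operatorname{val}(\mathcal C)=\frac{n-x(V)}2-\sum_{S\in\mathcal C}q(x(S))+2\big(\#\text{spokes}+\#\text{decoys}-\#\text{barriers}\big).\tag{1}
$$

A clustering that satisfies the rules joins no decoy. The ground truth satisfies the rules, makes every $q$-term zero, joins every spoke, and joins no barrier. It is thus optimal subject to the rules, and every optimum $\mathcal C$ shares these properties. We show that $\mathcal C=\mathcal C^*$.

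Since all spokes are joined, every $S\in\mathcal C$ is a union of halves. Also $x(S)\in\{0,1\}$. If $\ell$ is even, then $x(V)=0$, which forces $x(S)=0$. If $\ell$ is odd, then $\lceil\ell/2\rceil\ge2$. In both cases,

$$
0\le x(S)<\lceil\ell/2\rceil.\tag{2}
$$

In particular, $S$ contains a half of each sign.

The two halves of an owner lie in the same cluster. For a rule of type 1, this holds because the roots are joined. For type 2, the cluster of $r_j^+$ lies inside $C_j$ and contains a half of each sign.

Call a half *stray* if it is separated from the other half of its true cluster. Stray halves belong to non-owners, and two non-owners are never rivals. A cluster with stray halves of both signs would therefore join a barrier. So a cluster $S$ with a positive stray half consists of positive stray halves and whole true clusters. This gives $x(S)\ge\lceil\ell/2\rceil$, contradicting (2). Hence there are no positive stray halves, and so no stray halves at all.

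Every cluster of $\mathcal C$ is now a union of true clusters. Between any two true clusters there is a decoy or a barrier, so $\mathcal C=\mathcal C^*$.

For each of (i)–(iii), we show that a missing cannot-link would allow a strict improvement on $\mathcal C^*$.

(i) Merge the two rivals. This joins a decoy and no barrier. By (1), the gain is at least $2-q(2\delta)\ge1$.

(ii) Move $K$ into $C_j$. This separates exactly $|K|$ spokes, joins at least $a|K|$ decoys, and joins no barrier. With $z=x(K)$, the $q$-terms increase by $q(\delta-z)+q(\delta+z)=z^2\le|K|^2$. The gain is at least $|K|(2a-2-|K|)$, which is positive because $1\le|K|\le a-1$.

(iii) Every other true cluster is a rival of $C_j$, and all pairs of equal sign leaving $C_j$ are decoys. So every pair leaving $C_j$ has weight $+1$. Moving a piece $K$ into $C_j$ gains at least $|K|\ell-|K|(\ell-|K|)>0$. ∎

## A.3. Proof of Theorem 3.3

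Use the rules $(j,A_j,V\setminus C_j)$ for $j\le m$, with the identifiers and the sets $V\setminus C_j$ as features. For $j>3$, take $A_j=\{r_j^+\}$. For $j\le3$, the choice depends on $a$:

- If $a\ge\ell/2$, take $A_j=C_j$.
- If $a<\ell/2$, take $a$ vertices of each sign, including the roots.

The total size is at most $2m+6a$. By Lemma A.1, the rules teach the instance.

Let $F$ be a pairwise teaching set with $p$ pieces. If $a\ge\ell/2$, call every piece *movable*. Otherwise, call a piece movable if it has no root and fewer than $a$ vertices. Let $p_i'$ be the number of movable pieces in $C_i$, and let $p'=\sum_ip_i'$.

Put $g(1)=2$, $g(2)=3$, and $g(i)=1$ for $i\ge3$. The $k$ unordered pairs $\{C_i,C_{g(i)}\}$ are distinct pairs of rivals. By Lemma A.1(ii) or (iii), there are at least $p_i'$ cannot-links between $C_i$ and $C_{g(i)}$.

There are $R=\sum_{j\le m}(k-j)$ pairs of rivals in all. By Lemma A.1(i), each of the other $R-k$ pairs has a cannot-link. Hence

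$$
|F|\ge(n-p)+p'+(R-k)=B(n,k,m)-(p-p').
$$

If $a\ge\ell/2$, then $p=p'$, and Theorem 3.1(a) gives $P=B(n,k,m)$.

Otherwise, at most $2k$ pieces contain a root, and at most $n/a$ pieces have $a$ or more vertices. Since $2k=2n/\ell<n/a$, we get $p-p'\le2n/a$. Finally, $B(n,k,m)\ge n-k+(k-1)+(k-2)\ge n$, which gives the stated bound. ∎

## A.4. Proof of Proposition 3.4

Use the centers, features and constraints $\xi_1,\dots,\xi_m$ of Appendix A.1, with the following weights:

- $n^2$ on $\{c_j,v\}$, for $j\le m$ and $v\in C_{m+1}\cup\dots\cup C_k$;
- $-n^4$ on $\{c_i,c_j\}$, for $i<j\le m$;
- on all other pairs, $+1$ inside true clusters and $-1$ between them.

The constraints separate every pair of weight $n^2$, and the sign of every other weight agrees with $\mathcal C^*$. So they teach the instance.

Let $\mathcal C$ be an optimum subject to $F$. It places $c_1,\dots,c_m$ in distinct clusters $S_1,\dots,S_m$. Otherwise its value would be negative, whereas $\operatorname{val}(\mathcal C^*)\ge0$.

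Suppose that $C_i\in\mathcal C$ with $i>m$, and that $C_i$ has $p_i$ pieces. Moving one of these pieces into any $S_j$ gains at least $n^2-\binom n2>0$. So each piece has a cannot-link to each $S_j$. Together with the must-links inside $C_i$, this accounts for at least $\ell-p_i+mp_i\ge\ell+m-1$ constraints.

No constraint is counted for two such clusters $C_i$, because none of them is an $S_j$. There are at least $t-m$ of them. ∎

## A.5. Proof of Theorem 4.1

Write $L=\log_2(2+D/s)\ge1$.

**Part (a).** We use Theorem 1.1 of Carlen et al. (2006): an $n\times n$ matrix $M$ with columns $f_1,\dots,f_n$ satisfies

$$
|\operatorname{perm}M|\le\frac{n!}{n^{n/2}}\prod_{v=1}^n\|f_v\|_2 .
$$

Choose a uniformly random bijection $V\to[k]\times[\ell]$, and let $C_i$ be the preimage of $\{i\}\times[\ell]$. This gives a uniformly random balanced ground truth.

For a set $Q$ of pairs $(\phi,i)$, with $\phi$ a feature and $i\in[k]$, define

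$$
N_i(Q)=\bigcup_{\phi:\,(\phi,i)\in Q}V_\phi,\qquad T(Q)=\sum_i|N_i(Q)|.
$$

Call $Q$ *valid* if $C_i\cap N_i(Q)=\emptyset$ for all $i$. Let $d_v$ be the number of indices $i$ with $v\in N_i(Q)$.

The bijections that make $Q$ valid are counted by the permanent of a $0/1$ matrix whose column $v$ has $n(1-d_v/k)$ ones. Hence

$$
\Pr[Q\text{ is valid}]\le\prod_v\sqrt{1-d_v/k}\le e^{-T(Q)/(2k)}.
$$

Put $y_t=t\ln(eDk/t)$, which is increasing for $1\le t\le Dk$. There are at most $\binom{Dk}{t}\le e^{y_t}$ sets $Q$ of size $t$. The probability that some nonempty valid $Q$ has $T(Q)>6k\,y_{|Q|}$ is therefore at most

$$
\sum_{t=1}^{Dk}e^{-2y_t}\le\frac{Dk}{(eDk)^2}<\frac1D .
$$

Fix a ground truth for which there is no such $Q$. Take any weights and any teaching set $\Xi$ of total size at most $s$. Theorem 3.1 gives $P\le B(n,k,s)$, so it remains to show that $P\le13skL$.

If $s>\ell$, then $P\le n+sk\le2sk$. So assume $s\le\ell$. Assign to each $\xi\in\Xi$ a true cluster $C_{i(\xi)}$ that satisfies it. The set

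$$
Q=\{(\phi,i(\xi)):\xi\in\Xi,\ \phi\in\xi^-\}
$$

is valid and has at most $s$ elements, so $T(Q)\le6ky_s$.

Choose $u_i\in C_i$ for each $i$, and cannot-link $u_i$ to every vertex of $N_i(Q)$. For each $\xi$ and each $\phi\in\xi^+$ not carried by $u_{i(\xi)}$, must-link $u_{i(\xi)}$ to one vertex of $C_{i(\xi)}\cap V_\phi$. These constraints hold in $\mathcal C^*$, and they force the cluster of $u_{i(\xi)}$ to satisfy $\xi$. Thus

$$
P\le s+6sk\ln(eDk/s).
$$

Since $D/s\ge16k\ge ek$, the logarithm is at most $2\ln(D/s)\le2L$. So $P\le13skL$.

**Part (b).** We define the features and then give two choices of weights, one of which attains the bound.

*The features.* Take all identifiers and prefixes. Cut $V$ into consecutive *blocks* of $\lfloor k/2\rfloor$ vertices. Arrange the blocks in consecutive *groups*, where group $i$ has

$$
t_i=\big\lfloor\tfrac12\log_2(D/i)\big\rfloor
$$

blocks. The last block and the last group may be smaller. Since $t_i\ge2$ for $i\le n$, there are at most $n$ groups.

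Add a feature for every nonempty union of blocks from a single group. The number of features is at most

$$
2n+\sum_{i=1}^n\sqrt{D/i}\le2n+2\sqrt{Dn}\le D.
$$

Now fix a balanced ground truth and $s\ge5$.

*First choice of weights.* Number the true clusters so that $\min C_1>\dots>\min C_k$. Put $m=\min\{\lfloor s/3\rfloor,k-1\}$, so that $m\ge1$ and $m\ge\min\{s,k\}/5$. For $j\le m$, take the rule

$$
\big(j,\ \{r_j^+,r_j^-\},\ \{1,\dots,\min C_j-1\}\big).
$$

These rules have total size $3m\le s$, and they make $C_j$ a rival of $C_{j+1},\dots,C_k$. By Lemma A.1, the resulting instance has $X\le s$ and pairwise cost

$$
P_1\ge\sum_{j\le m}(k-j)\ge mk/2.
$$

In particular,

$$
k\le2P_1,\qquad k\min\{s,k\}\le10P_1.\tag{3}
$$

*Second choice of weights.* Put $h=s-4\ge s/5$. Let $U$ be the set of vertices in the first $h$ groups, with $U=V$ if there are fewer groups.

Suppose that $U\ne V$. Then $h<n$, and these groups and their blocks all have full size. With $z=\log_2(D/h)\ge4$, we have $t_h\ge z/3$ and $L\le z+1\le5z/4$, so $t_h\ge L/4$. Thus $|U|\ge h\,t_h\lfloor k/2\rfloor\ge(s/5)(L/4)(k/3)$. Whether or not $U=V$, it follows that

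$$
\min\{n,skL\}\le60\,|U|.\tag{4}
$$

A block has at most $k/2$ vertices, so at least half of the true clusters avoid it. By averaging, there is a $j$ such that the blocks in $U$ avoided by $C_j$ have a union $N$ with $|N|\ge|U|/2$. This set $N$ is a union of at most $h$ supports, one from each group.

Suppose that $\ell\ge4$. Take the single rule $(j,A,N)$, where $A\subseteq C_j$ has two vertices of each sign, including the roots. Its size is at most $4+h=s$, so the instance of Lemma A.1 has $X\le s$. Let $P_2$ be its pairwise cost.

In a pairwise teaching set, each non-root vertex of $N$ either has a must-link or forms a piece by itself. In the latter case it has a cannot-link, by Lemma A.1(ii) with $a=2$. Hence $2P_2\ge|N|-2k$, and so

$$
|U|\le4P_2+4k.\tag{5}
$$

If $\ell\le3$, put $P_2=0$. Then (5) still holds, because $|U|\le n\le3k$.

*Combining the two choices.* Let $P^*=\max\{P_1,P_2\}$. By (3) and (5), $|U|\le12P^*$. Using $B(n,k,s)\le n+k\min\{s,k\}$ together with (3) and (4),

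$$
\Lambda(s)\le k\min\{s,k\}+\min\{n,skL\}\le10P^*+720P^*=730P^*.\qquad∎
$$

## A.6. Proof of Proposition 4.2

Number the true clusters so that $\min C_1>\dots>\min C_k$. Let $\xi_j$ have the identifiers of all vertices of $C_j$ as positive features. For $j<k$, give it also the negative prefix $\{1,\dots,\min C_j-1\}$. The total size is $n+k-1$.

These constraints keep each $C_j$ together and separate it from every $C_i$ with $i>j$. So $\mathcal C^*$ is the only clustering that satisfies them.

In the random model, call a pair of true clusters *flipped* if all $\ell^2$ weights between them are $+1$. Merging a flipped pair increases the value, so every pairwise teaching set has a cannot-link between the two clusters. The number of flipped pairs is binomial with parameters $\binom k2$ and $\eta^{\ell^2}$. Chebyshev's inequality gives the stated bound. ∎
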